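\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\F}{{\cal F}}
\newcommand{\G}{{\cal G}}
\newcommand{\C}{{\cal C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\qed}{\hfill$\Box$\medbreak}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Tight Bounds on the Number of Positive Responses in List Group Testing with Large Lists and Rare Positives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In some applications of {\em group testing} a positive test is much more harmful than a negative one. We consider non-adaptive algorithms that use $t$ tests and, whenever at most $d$ items are defective, receive at most $s$ positive responses and leave fewer than $p$ good items uncleared. They correspond to the $\cup_{\le s}$ $(p,d)$-cover free families of De Bonis. The known bounds on the logarithm of the largest possible number $n$ of items differ by a factor of order $1+\log d/\log(et/s)$. We close this gap when the list is large and positive responses are rare. For fixed $\kappa>0$, if $d^\kappa\le p\le d/2$, $s\ge d^2/p$ and $t/s\ge\max\{4,(sp/d^2)^\kappa\}$, then
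$$\log\frac nd=\Theta\Big(\log\frac td+\frac{sp}{d^2}\log\frac ts\Big).$$
In a narrower range, where $p=d^{1-o(1)}$ and $sp/d^2$, $t/s$, $d/p$ grow subpolynomially in $d$ at suitable rates, we find the exact asymptotics $\log n\sim(sp/d^2)\log(t/s)$. If positive responses are not constrained and $\mathrm{polylog}(n/d)\le p\le d$, we show that $\Omega(\min\{n,(d^2/p)\log(n/d)/\log\log(n/d)\})$ tests are needed. This is optimal up to the doubly logarithmic factor.
\end{abstract}

\section{Introduction}

In {\em group testing} one is given $n$ items, at most $d$ of which are defective. A test is applied to a pool of items, and its response is positive exactly when the pool contains a defective. Dorfman \cite{dor} proposed the method for screening blood samples. It is now also used in molecular biology, multiple-access communication and data stream algorithms \cite{cn,dh}.

The usual measure of cost is the number of tests. De Bonis \cite{db} added a second measure, the number of positive responses. It matters when contact with a defective item wears out the equipment or endangers the operator, as in the leak testing of radioactive sources. Testing the items one by one gives at most $d$ positive responses but takes $n$ tests. The problem is to determine the tradeoff between the two costs.

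We study this tradeoff for non-adaptive algorithms that may output a short list of candidates. An item is {\em cleared} if it belongs to a negative pool, and we require that fewer than $p$ good items remain uncleared. Such designs go back to D'yachkov and Rykov \cite{dr}. They are known as $(p,d)$-cover free families or list-disjunct matrices. They form the first stage of two-stage algorithms \cite{dgv} and are used to build efficiently decodable designs \cite{cn,inr}.

\subsection{Summary of results}

Suppose that there are $t$ tests, at most $s$ of which may be positive. Throughout the paper we put
$$h=\max\Big\{1,\frac{sp}{d^2}\Big\},\qquad q=\frac ts.$$
For $p\le d/2$ and large $h$ and $q$, a random design handles $n$ items with $\log(n/d)=\Omega(h\log q)$. In the other direction, De Bonis \cite{db} proved that $\log(n/d)=O(h\log(dq))$. The ratio of these bounds is unbounded when $q=d^{o(1)}$.

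The same gap occurs in the classical case $s=t$. There $O((d^2/p)\log(n/d))$ tests suffice \cite{dgv}, and the known lower bounds lose a logarithmic factor. For the slightly more restrictive notion of a selector, Chlebus and Kowalski \cite{ck} proved the lower bound $\Omega(\min\{n,(d^2/p)\log(n/d)/\log(d/p)\})$. For $p=1$, Inan, Kairouz and \"Ozg\"ur \cite{iko} studied the related constraint that every item lies in few tests.

Our first result removes $d$ from the base of the exponential. For an absolute constant $C$, we prove that
$$n\le\max\{2t,\ d\,(2hq)^{Ch}\}\qquad\mbox{whenever }(2hq)^C\le p\le d.$$
Together with the earlier bounds, this determines the order of $\log(n/d)$ whenever $d^\kappa\le p\le d/2$, $s\ge d^2/p$ and $q\ge\max\{4,h^\kappa\}$, for any fixed $\kappa>0$. In the classical case it reduces the gap to a factor $\log\log(n/d)$, provided that $p\ge(\ln(n/d))^C$.

Our second result gives the leading constant. If $p=d^{1-o(1)}$ and $h$, $q$, $d/p$ satisfy the growth conditions (\ref{eq:range}), then the largest $n$ satisfies $\log n=(1+o(1))\,h\log q$. In this range no design improves on the exponent of the random one.

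We do not remove the factor $\log\log(n/d)$ in the classical case, and we obtain nothing new for $p=1$. Indeed, the displayed bound is false for $p=1$.

Both proofs assume that $n$ is too large and find $p$ items that are hidden by $d$ defectives. The $p$ items are chosen at random. On average each defective must then cover about $h$ of their tests, with little overlap between defectives. We arrange this with the semi-random method of R\"odl \cite{rodl}, reweighting by survival probabilities as in \cite{fgkmt}. The main task is to extract from an arbitrary design a distribution regular enough for this method. Two devices used for that purpose, passing to an extremal subfamily and hiding a given set inside a random one, are familiar from work on spread families \cite{alwz}.

Section \ref{sec:cff} recalls the definitions and the known bounds. Section \ref{sec:crit} gives a criterion for a family not to be cover free. We use it in Section \ref{sec:neg} to prove the first result and in Section \ref{sec:sharp} to prove the second. Section \ref{sec:gt} states the consequences for non-adaptive and two-stage algorithms.

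\section{Cover-free families and group testing}\label{sec:cff}

A non-adaptive algorithm assigns to each item the set of tests that contain it, a subset of $[t]=\{1,\ldots,t\}$. The positive tests form the union of the sets of the defectives. An item is uncleared exactly when its set lies inside this union. This leads to the following notion from \cite{db}. We allow repeated members, since two items may receive the same set.

\begin{definition}
A family of subsets of $[t]$ is $\cup_{\le s}$ $(p,d)$-{\em cover free}, where $s\le t$, if no $p$ members are covered by $d$ other members and any $d$ members have a union of size at most $s$. The largest size of such a family is denoted by $n_{cf}=n_{cf}(p,d,\cup_{\le s},t)$. For $s=t$ the family is simply called $(p,d)$-{\em cover free}.
\end{definition}

For $d\ge 2p$, Theorem 4 of \cite{db} states that such a family of distinct sets has at most
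$$p\Big(\frac{etd(d+2)}{4ps}\Big)^{\lceil s/(p\lfloor d/(2p)\rfloor^2+\lfloor d/(2p)\rfloor)\rceil}+\frac d2+2p-2$$
members. The base is at most $2qd^2$ and the exponent is at most $17h$. A cover free family with at least $p+d$ members has fewer than $p$ surplus copies. Hence
\begin{equation}\label{eq:old}
\ln(n_{cf}/d)=O(h\ln(dq))\qquad\mbox{for }d\ge2p.
\end{equation}
The next lemma is the standard random construction; compare Theorem 7 of \cite{db}.

\begin{lemma}\label{lem:random}
If $d\le s\le t$, then
$n_{cf}\ge\max\big\{t,\ \lfloor\frac d6(q/2)^{\lfloor s/d\rfloor p/(d+p)}\rfloor\big\}$.
\end{lemma}
\proof
The singletons give the first bound. For the second, take $\lfloor s/d\rfloor$ disjoint blocks of size $\lfloor dq\rfloor\ge dq/2$. Let each of $n$ sets choose one element from each block, uniformly and independently. Any $d$ sets have a union of size at most $s$. They cover $p$ other given sets with probability at most $(2/q)^{\lfloor s/d\rfloor p}$. There are fewer than $(6n/d)^{d+p}$ choices for the two groups of sets, so the union bound applies.
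\qed

For $p=1$ there are much better designs. Fix $j\ge2$ and a prime $Q$ between $jd+1$ and $2(jd+1)$. The graphs of the polynomials of degree at most $j$ on $jd+1$ points of $\mathbb{F}_Q$ form a $(1,d)$-cover free family \cite{ks}. It has $t=O(d^2)$, bounded $h$ and $q$, and more than $d^{j+1}$ members. So the term $\ln d$ in (\ref{eq:old}) cannot be removed without an assumption on $p$.

\section{A covering criterion}\label{sec:crit}

In this section $\F$ is a $\cup_{\le s}$ $(p,d)$-cover free family on $[t]$, with $p\le d$ and $n\ge\max\{2t,2d\}$ members. If $s<d^2/p$, we raise $s$ to $d^2/p$ without changing $q$. Thus $s=hd^2/p$ and $t\le qs$. Fix $0<\eps\le10^{-3}$ and put
$$k=\frac{s}{\eps d},\qquad H=\Big\lceil\frac h{\eps^2}\Big\rceil,\qquad \theta=(1+20\eps)\frac pd.$$
Then
\begin{equation}\label{eq:par}
H\ge10^6,\qquad pk\le\eps Hd,\qquad \theta k\le H/500.
\end{equation}

\subsection{A regular subfamily}

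The greedy step in the next proof is the one used for Theorem 4 of \cite{db}. The treatment of large intersections follows the own-subset argument of \cite{eff}. For a function $c$ on $[t]$ we write $c(A)=\sum_{i\in A}c(i)$.

\begin{lemma}\label{lem:reg}
For every $\lambda>0$ there are costs $c:[t]\to\{\eps^2,1\}$, a subfamily $\G$ of size $N\ge\frac n2e^{-(1+\eps)\lambda s/d}$, and {\em cores} $X^*\subseteq X$ for $X\in\G$, with the following properties.
\begin{itemize}
\item[(a)] $|X^*|\le k$, and $|X^*\cap Y^*|\le H$ for different members $X,Y$ of $\G$.
\item[(b)] If $i$ lies in some core, then the fraction $f_i$ of cores containing $i$ is at least $1/(3Hdq^{c(i)})$.
\item[(c)] For all $B\subseteq[t]$ and $x\ge0$, the fraction of $Y\in\G$ with $c(Y^*\cap B)\ge x$ is at most $\exp(-\lambda(x-3H|B|/d))$.
\item[(d)] There are $\C_0\subseteq\F$ and $\C_X\subseteq\F\setminus\{X\}$ such that $\C_0\cup\C_X$ covers $X\setminus X^*$ for all $X\in\G$. Here $|\C_0|\le2\lceil\eps d\rceil$, and the average of $|\C_X|$ is at most $2k/H$. Every element of every $X\in\G$ lies in another member of $\F$.
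\end{itemize}
\end{lemma}
\proof
Given $B\subseteq[t]$, choose $m$ members in turn, each covering as many new elements of $B$ as possible. The gains do not increase. So if $u$ elements of $B$ are covered in total, every member is left with at most $u/m$ uncovered elements of $B$. Taking $B=[t]$ with $m=\lceil\eps d\rceil$ and with $m=d$, we obtain unions $U_0$ and $U_1$ such that
$$|X\setminus U_0|\le k,\qquad |X\setminus U_1|\le s/d,\qquad |U_1|\le s$$
for all $X\in\F$. Let $c=\eps^2$ on $U_1$ and $c=1$ elsewhere. Then $c(X\setminus U_0)\le(1+\eps)s/d$.

At most $t$ members contain an element that lies in no other member. Let $\F_0$ consist of the others, so $|\F_0|\ge n/2$. Choose a nonempty $\G\subseteq\F_0$ and $B_0\subseteq[t]$ that maximize
$$\ln|\G|+\lambda(x_0-3H|B_0|/d),\qquad\mbox{where } x_0=\min_{X\in\G}c((X\setminus U_0)\cap B_0).$$
Comparison with the pair $(\F_0,\emptyset)$ gives the bound on $N$. It also gives $|B_0|\le dx_0/(3H)\le2s/(3H)$. A further $\lceil\eps d\rceil$ greedy members therefore leave at most $2k/(3H)$ elements of $B_0$ uncovered in each member. Together with the members forming $U_0$, they make up $\C_0$.

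To define $X^*$, start from $X\setminus(U_0\cup B_0)$. While another member contains more than $H$ of the remaining elements, delete these elements and put that member in $\C_X$. This takes at most $k/H$ steps and gives (a). Next delete from all cores the elements that violate (b). The average core loses at most $(s+t/q)/(3Hd)\le k/(3H)$ elements. For each lost element, and each uncovered element of $X\cap B_0$, add to $\C_X$ another member containing it. This gives (d).

Finally, let $\G'$ be the subfamily in (c), and assume that it is nonempty. The cores avoid $U_0\cup B_0$, so the minimum cost for the pair $(\G',B_0\cup B)$ is at least $x_0+x$. Now (c) follows from maximality.
\qed

From now on, set operations on members of $\G$ refer to their cores, and $i$ ranges over the elements that lie in some core. We put
$$\alpha=(1+2\eps)p/N.$$

\subsection{Plans}

A {\em slot} is a pair $z=(X,i)$ with $X\in\G$ and $i\in X$. We call $X$ its {\em owner}. For sets $T,T'$ of slots, let $o(T)$ be the number of owners of $T$ and $o(T,T')$ the number of common owners.

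\begin{definition}
A {\em plan} is a random pair $(Y,T)$, where $Y\in\G$ and $T$ is a set of at most $H$ slots $(X,i)$ with $i\in Y$ and $X\ne Y$. Let $T'$ be an independent copy of $T$, and put $\Phi=\alpha^{1-o(T,T')}H^{|T\cap T'|-1}$. The plan is {\em balanced} if
\begin{itemize}
\item[(P1)] $\Pr[z\in T]\le\theta/N$ for every slot $z$, and $\sum_z(\theta/N-\Pr[z\in T])\le H^{-14}$;
\item[(P2)] $\E\big[\,|T\cap T'|\,(\Phi-1)\big]\le H^{-14}\theta/N$.
\end{itemize}
\end{definition}

One should think of $T$ as the slots that $Y$ is asked to cover. Condition (P1) says that the slots are served evenly. Condition (P2) ensures that this remains true after random sampling.

\begin{lemma}\label{lem:cover}
If $p\ge H^2$ and $N\ge dH^3$, then there is no balanced plan.
\end{lemma}
\proof
Suppose that $\nu$ is the law of a balanced plan. Let $W$ contain each member of $\G$ independently with probability $\alpha$, and let $R_0$ be the set of slots owned by $W$. We build a set $\C\subseteq\F$ that covers all members of $W$ in full. Initially it consists of $\C_0$ and the sets $\C_X$ for $X\in W$. For every slot $(X,i)$, fix in advance a member other than $X$ that contains $i$. To {\em patch} the slot is to add this member to $\C$.

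\smallskip
{\em The process.} Put $r_j=e^{-\eps j}$ and $\Delta=\alpha N/\theta\le d$. Let $j^*$ be the first index with $r_{j^*}\le1/H$. In round $j<j^*$, give each outcome $\omega=(Y,T)$ with $\emptyset\ne T\subseteq R_j$ the weight
$$w(\omega)=\Delta\,\nu(\omega)\,\alpha^{-o(T)}r_j^{1-|T|}.$$
All other outcomes have weight $0$. Let $D(z)$ be the total weight of the outcomes containing $z$, and $D(z,z')$ that of the outcomes containing both $z$ and $z'$.

Put $\tilde w(\omega)=0$ if $T$ contains two slots with $D(z,z')>H^{-10}$. Otherwise put $\tilde w(\omega)=w(\omega)/\max\{1,\max_{z\in T}D(z)\}$. The corresponding degrees satisfy $\tilde D(z)\le1$. Independently, select each $\omega$ with probability $1-e^{-\eps\tilde w(\omega)}$ and patch each $z\in R_j$ with probability $1-e^{-\eps(1-\tilde D(z))}$. For each selected $(Y,T)$, add $Y$ to $\C$. Obtain $R_{j+1}$ from $R_j$ by removing the selected sets $T$ and the patched slots. After the last round, patch all of $R_{j^*}$.

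A set $Z\subseteq R_j$ survives round $j$ with probability $e^{-\eps v}$, where $|Z|-H^{-10}\binom{|Z|}2\le v\le|Z|$. Hence, for $Z\subseteq R_0$ with $|Z|\le2H$ and for $j\le j^*$,
\begin{equation}\label{eq:surv}
r_j^{|Z|}\le\Pr[Z\subseteq R_j\mid W]\le(1+H^{-7})\,r_j^{|Z|}.
\end{equation}
The first inequality is an equality for $|Z|=1$. In particular $\E|R_j|\le\alpha Nkr_j\le Hdr_j$.

\smallskip
{\em Few slots are patched.} Fix $j<j^*$ and put $a_z=N\Pr[z\in T]/\theta\le1$. By (\ref{eq:surv}) and $r_j>1/H$,
$$\E D(z)\ge\alpha r_ja_z,\qquad
\E D(z)^2\le(1+H^{-7})\frac{\Delta^2r_j}{\alpha}\,\E[{\bf 1}_{z\in T\cap T'}\Phi].$$
Write $\Phi=1+(\Phi-1)$ and use (P1), (P2) and (\ref{eq:par}). This gives
$$\E\sum_{z\in R_j}(D(z)-1)^2\le\alpha r_j\sum_z(1-a_z)^2+H^{-7}\alpha Nkr_j+2H^{-14}\Delta r_j\le H^{-6}dr_j.$$
By Cauchy--Schwarz, $\E\sum_{z\in R_j}|D(z)-1|\le H^{-5/2}dr_j$. If $|T\cap T'|\ge2$, then $\Phi\le2(\Phi-1)$. So the same computation gives
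$$\E\sum_{\{z,z'\}}D(z,z')^2\le\frac{2\Delta^2r_j}{\alpha}\,\E\Big[\binom{|T\cap T'|}{2}\Phi\Big]\le2H^{-13}dr_j.$$
The definition of $\tilde w$ implies
$$\sum_\omega(w(\omega)-\tilde w(\omega))\le\sum_{z\in R_j}|D(z)-1|+H^{10}\sum_{\{z,z'\}}D(z,z')^2.$$
Every outcome has at most $H$ slots, so
$$\E\sum_{z\in R_j}(1-\tilde D(z))\le\big((H+1)H^{-5/2}+2H^{-2}\big)dr_j\le dr_j/H.$$

\smallskip
{\em The size of the cover.} The expected number of selected outcomes is at most
$$(1+H^{-7})\Delta\sum_j\eps r_j\le(1+\eps)\Delta\le(1-16\eps)d.$$
In expectation, the patches made during the rounds add at most $\eps d$ members. By (\ref{eq:par}), the final patches add at most $2\eps d$ and the sets $\C_X$ at most $4\eps d$. Also $|\C_0|\le3\eps d$. Thus $\E|\C|\le(1-6\eps)d$, and $|\C|\le d$ with probability at least $6\eps$.

Next we bound $\E|W\cap\C|$. The set $\C_0$ contributes at most $\alpha d$. The sets $\C_X$ and all possible patches contribute at most $2\alpha^2Nk$. The selected outcomes contribute at most $2\alpha d$, by (\ref{eq:surv}) and because $Y$ owns no slot of $T$. The total is at most $\alpha dH\le2p/H^2$. So $|W\cap\C|>\eps p$ with probability at most $\eps$. By Chebyshev's inequality, $|W|<(1+\eps)p$ with probability at most $2/(\eps^2p)\le\eps$.

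With positive probability, therefore, $|\C|\le d$ and $|W\setminus\C|\ge p$. Choose $p$ members of $W\setminus\C$ and pad $\C$ to $d$ members different from them. This contradicts the assumption on $\F$.
\qed

\section{The negative result}\label{sec:neg}

\begin{theorem}\label{thm:main}
There is an absolute constant $C\ge1$ such that, whenever $(2hq)^C\le p\le d$,
$$n_{cf}(p,d,\cup_{\le s},t)\le\max\{2t,\ d\,(2hq)^{Ch}\}.$$
\end{theorem}

Suppose that $\F$ violates the bound. Apply Lemma \ref{lem:reg} with
$$\eps=10^{-3},\qquad \Lambda=Hq,\qquad M=\Lambda^{80},\qquad \lambda=10^{11}\theta\ln M.$$
Both $\lambda s/d$ and $H\ln M$ are $O(h\ln(2hq))$. Thus, for $C$ large enough,
$$p\ge M^3,\qquad N\ge dM^H,\qquad f_i\ge1/(3d\Lambda).$$
We construct a balanced plan, contradicting Lemma \ref{lem:cover}. The idea is to sample $H$ times more slots than needed and to keep a subset whose owners are nearly independent.

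\subsection{Free sets}

Let $n_i=Nf_i$. Choose $Y\in\G$ uniformly. Let the {\em sample} $P$ contain each slot $(X,i)$ with $i\in Y$ and $X\ne Y$ independently with probability $H\theta/(n_i-1)$. Then $\Pr[z\in P]=H\theta/N$ for every slot $z$, and $\E[\,|P|\mid Y]\le H^2/500$. Put $L(Y,Y)=0$, and for $X\ne Y$ and $S\subseteq\G$ put
$$L(X,Y)=\frac1\alpha\sum_{i\in X\cap Y}\frac{H\theta}{n_i-1},\qquad \rho(S)=\E_Y\prod_{X\in S}L(X,Y).$$
Given $Y$, the probability that every member of $S$ owns a slot of $P$ is at most $\prod_{X\in S}\alpha L(X,Y)$. Properties (a) and (b) give
\begin{equation}\label{eq:L}
L(X,Y)\le\Lambda^4,\qquad \alpha\sum_XL(X,Y)\le H^2,\qquad \rho(\{X\})\le H^2/p.
\end{equation}

For $V\subseteq\G$ let
$$F_V(Y)=\prod_{X\in V}(1+ML(X,Y))-1,\qquad \Gamma(V)=\E_YF_V(Y).$$
We say that $V$ {\em blocks} $X$ if $X\in V$ or $\E_Y[ML(X,Y)F_V(Y)]>1/p$. This relation is monotone in $V$, and the empty set blocks nothing. Summing over $X$ and using (\ref{eq:L}), we see that
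\begin{equation}\label{eq:blocked}
V\mbox{ blocks at most }|V|+NMH^2\,\Gamma(V)\mbox{ members.}
\end{equation}

A set $S$ of at most $H$ members is {\em free} if it can be ordered so that no member is blocked by its predecessors. Expanding the products, we obtain for every free set $S$
\begin{equation}\label{eq:free}
\sum_{S'\subseteq S,\ |S'|\ge2}M^{|S'|}\rho(S')\le\frac Hp,\qquad \Gamma(S)\le\frac{H+MH^3}p\le\frac{2H^3}{M^2}.
\end{equation}
A set of slots is {\em free} if its owners are distinct and form a free set. It {\em blocks} a slot if its owners block the owner of that slot.

The sample $P$ is {\em good} if $|P|\le H^2/100$ and every free $I\subseteq P$ blocks at most $H|I|/100$ slots of $P\setminus I$.

\begin{lemma}\label{lem:good}
The sample is good with probability at least $1-H^{-40}$.
\end{lemma}
\proof
Let $\beta_i(V)$ be the fraction of the $n_i$ members containing $i$ that are blocked by $V$. Put $b(Y,V)=\theta\sum_{i\in Y}\beta_i(V)$. For $1\le j\le H$, let ${\cal S}_j(Y)$ consist of the free sets $S$ of $j$ members with $b(Y,S)>j/1000$. The probability that the owners of $P$ include such a set is at most
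$$\sigma_j=\E_Y\sum_{S\in{\cal S}_j(Y)}\ \prod_{X\in S}\alpha L(X,Y).$$
We first show that $\sigma_j\le2M^{-6j}$.

Let $V$ contain each member of $\G$ independently with probability $\alpha/M^3$. Call $V$ {\em light} if it blocks at most $N\Lambda^6/M$ members. Fix $Y$ and $S\in{\cal S}_j(Y)$, and condition on $S\subseteq V$. By (\ref{eq:L}) and (\ref{eq:free}),
$$\E\,\Gamma(V)\le(1+\Gamma(S))e^{H^2/M^2}-1\le3H^3/M^2.$$
By (\ref{eq:blocked}), the expected number of blocked members is at most $4H^5N/M$. The expectation of $\sum_{X\in V}L(X,Y)$ is at most $H\Lambda^4+1$. So, by Markov's inequality, with conditional probability at least $1/2$ the set $V$ is light and $\sum_{X\in V}L(X,Y)\le\Lambda^6$.

Now fix a light $V$ and let $B=\{i:\beta_i(V)\ge1/(4H)\}$. Since $\sum_in_i\beta_i(V)\le kN\Lambda^6/M$, we have $|B|\le12Hdk\Lambda^7/M$. Hence $3H\theta|B|/d\le\Lambda^{-70}$. If $V$ contains a set from ${\cal S}_j(Y)$, then monotonicity gives
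$$\theta|Y\cap B|\ge\frac j{1000}-\frac{\theta k}{4H}\ge\frac j{2000}.$$
In that case $\theta c(Y\cap B)\ge5\cdot10^{-10}j$. By (c), the fraction of such $Y$ is at most $M^{-10j}$.

Since $\Pr[S\subseteq V]=(\alpha/M^3)^j$, the last two paragraphs give
\begin{align*}
\sigma_j&\le2M^{3j}\,\E_V\E_Y\Big[{\bf 1}_{V\ \rm light}\,{\bf 1}_{\sum_{X\in V}L(X,Y)\le\Lambda^6}\sum_{S\in{\cal S}_j(Y),\,S\subseteq V}\ \prod_{X\in S}L(X,Y)\Big]\\
&\le2M^{3j}\Lambda^{6j}M^{-10j}\le2M^{-6j}.
\end{align*}

It remains to treat the free sets $I$ of $j$ slots whose owner set $S$ has $b(Y,S)\le j/1000$. A sum of independent indicators with mean at most $x/5$ reaches $x$ with probability at most $(e/5)^x\le e^{-x/2}$. Given $Y$ and $I\subseteq P$, the number of blocked slots in $P\setminus I$ is such a sum, with mean at most $2Hb(Y,S)\le Hj/500$. So it exceeds $Hj/100$ with probability at most $e^{-Hj/200}$. The expected number of $j$-subsets of $P$ is at most $H^{2j}$. The same tail bound applies to $|P|$. Altogether, $P$ fails to be good with probability at most
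$$e^{-H^2/200}+\sum_{j\ge1}\big(2M^{-6j}+H^{2j}e^{-Hj/200}\big)\le H^{-40}.$$
\qed

\begin{lemma}\label{lem:color}
If $P$ is good, there is a random set $T_0\subseteq P$, always contained in a free set, that contains each slot of $P$ with probability exactly $4/H$.
\end{lemma}
\proof
Give the slots of $P$ arbitrary nonnegative weights and scan them in decreasing order of weight. Starting from $I=\emptyset$, add a slot to $I$ if it is not blocked by $I$ and $|I|<H$. Let $P'$ be an initial segment of the order and $I'=I\cap P'$. If $|I'|<H$, then $I'$ blocks all of $P'\setminus I'$, so $|P'|\le(1+H/100)|I'|$. If $|I'|=H$, the same inequality follows from $|P|\le H^2/100$.

By partial summation, $I$ carries at least a fraction $4/H$ of the total weight. The minimax theorem now gives a random free set containing each slot with probability at least $4/H$. Random deletions make these probabilities equal to $4/H$.
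\qed

\subsection{The plan}

\noindent{\bf Proof of Theorem \ref{thm:main}.}
Take $T_0$ from Lemma \ref{lem:color} if $P$ is good, and put $T_0=\emptyset$ otherwise. Call $S\subseteq\G$ {\em admissible} if $2\le|S|\le H$ and $\rho(S)\le H/(pM^{|S|})$. By (\ref{eq:free}), every set of at least two owners of $T_0$ is admissible.

Let $\rho_i(S)=\E_Y[{\bf 1}_{i\in Y}\prod_{X\in S}L(X,Y)]$. For a slot $z=(X,i)$ and a set $S$ not containing $X$,
\begin{equation}\label{eq:dom}
\Pr[z\in P\mbox{ and every member of $S$ owns a slot of }P]\le\frac{2H\theta}{n_i}\,\alpha^{|S|}\rho_i(S).
\end{equation}
Expand the square as an average over two members and use (a) and (\ref{eq:L}). This gives
$$\sum_i\rho_i(S)^2\le H\rho(S)^2+\frac kN\Lambda^{4|S|}\rho(S).$$
Also $\sum_{|S|=j}\alpha^j\rho(S)\le H^{2j}$ by (\ref{eq:L}). Hence
\begin{equation}\label{eq:sigma}
\theta\sum_i\sum_{S\ \rm admissible}(\alpha H)^{|S|}\frac{\rho_i(S)^2}{f_i}
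\le3\theta d\Lambda\sum_{j=2}^HH^{3j}\Big(\frac{H^2}{pM^j}+\frac{k\Lambda^{4j}}N\Big)\le\frac1M.
\end{equation}

Sets of size one need separate treatment. Call $X'$ {\em close} to $i$ if $\rho_i(\{X'\})>H^{-21}f_i$. Since $\alpha\sum_{X'}\rho_i(\{X'\})\le H^2f_i$, at most $H^{23}/\alpha$ members are close to $i$. A {\em rival} of a slot $(X,i)\in T_0$ is another slot of $T_0$ whose owner is close to $i$. Sum (\ref{eq:dom}) over all slots and all admissible pairs $S$ of members close to $i$. By Cauchy--Schwarz and (\ref{eq:sigma}), the expected number of slots with at least two rivals is at most
$$2H\sum_{i,S}\theta\alpha^2\rho_i(S)\le2H\Big(\theta\sum_if_iH^{46}\Big)^{1/2}M^{-1/2}\le H^{-15}.$$
Here we used $\sum_if_i\le k$.

Toss a fair coin for each slot of $T_0$. Put a slot in $T$ if it has at most one rival, its own coin shows heads, and its rival's coin shows tails. If it has no rival, use a fresh coin in place of the rival's. A slot with at most one rival is kept with probability $1/4$, and no slot of $T$ has a rival in $T$.

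We check that the plan $(Y,T)$ is balanced. Clearly $\Pr[z\in T]\le\theta/N$. By Lemma \ref{lem:good}, Cauchy--Schwarz and $\E|P|^2\le H^4$, the total deficit in (P1) is at most
$$H^{-1}\E\big[\,|P|\,{\bf 1}_{P\ \rm not\ good}\big]+H^{-15}\le H^{-19}+H^{-15}\le H^{-14}.$$

The slots of $T$ have distinct owners, so $\Phi\le(H/\alpha)^{o(T,T')-1}$. If $z=(X,i)\in T\cap T'$, it follows that $\Phi-1\le\sum_S(H/\alpha)^{|S|}$, where $S$ runs over the nonempty sets of common owners other than $X$. Each such $S$ is admissible or consists of one member that is not close to $i$. By (\ref{eq:dom}) and (\ref{eq:sigma}), the left side of (P2) is at most
$$\frac{4H^2\theta}N\cdot\theta\sum_i\sum_S(\alpha H)^{|S|}\frac{\rho_i(S)^2}{f_i}
\le\frac{4H^2\theta}N\Big(\frac1M+H^{-18}\theta k\Big)\le H^{-14}\frac\theta N.$$
This contradicts Lemma \ref{lem:cover}.
\qed

Combining Theorem \ref{thm:main} with the bounds of Section \ref{sec:cff}, we obtain the order of $\ln(n_{cf}/d)$.

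\begin{corollary}\label{cor:order}
Fix $\kappa>0$. If $d^\kappa\le p\le d/2$, $s\ge d^2/p$ and $q\ge\max\{4,h^\kappa\}$, then
$$\ln\frac{n_{cf}}d=\Theta\Big(\ln\frac td+\frac{sp}{d^2}\ln\frac ts\Big),$$
with constants depending only on $\kappa$.
\end{corollary}
\proof
The lower bound follows from Lemma \ref{lem:random}, since $t\ge8d$ and $\lfloor s/d\rfloor p/(d+p)\ge h/3$. For the upper bound, note that $\ln(2hq)=O(\ln q)$. If $(2hq)^C\le p$, apply Theorem \ref{thm:main}. Otherwise $\ln d=O(\ln q)$, and (\ref{eq:old}) suffices.
\qed

\section{The exact constant}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
Let $d\to\infty$ and $p=d^{1-o(1)}\le d$, and suppose that
\begin{equation}\label{eq:range}
h\ge(\ln d)^2,\qquad \ln h=o\big(\ln\min\{q,d/p\}\big),\qquad \ln h\cdot\ln q=o(\ln d).
\end{equation}
Then
$$\ln n_{cf}(p,d,\cup_{\le s},t)=(1+o(1))\,\frac{sp}{d^2}\ln\frac ts.$$
\end{theorem}

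For example, the conditions hold if $h\sim(\ln d)^3$, $\ln q\sim(\ln d)^{1/3}$ and $\ln(d/p)\sim(\ln d)^{2/3}$. The bound (\ref{eq:old}) is then too large by a factor of order $(\ln d)^{2/3}$.

The lower bound is Lemma \ref{lem:random}. For the upper bound, fix $0<\eps\le10^{-3}$, let $d$ be large, and suppose that $\ln|\F|\ge(1+40\eps)h\ln q$. Then $|\F|\ge\max\{2t,2d\}$. Apply Lemma \ref{lem:reg} with $\lambda=(1+5\eps)\theta\ln q$. We have
$$\ln N\ge9\eps h\ln q,\qquad H=q^{o(1)},\qquad \theta\le H^{-20},$$
and $k$, $H$, $q$, $1/\theta$ are all $d^{o(1)}$. In particular Lemma \ref{lem:cover} applies.

This time we cannot afford to discard a constant fraction of the sample. Instead we group correlated elements and give each group a single owner. Choose $Y\in\G$ uniformly, and let $P$ contain each element of $Y$ independently with probability $\theta$. Put $m=\lceil\ln d\rceil$. Subsets of $P$ with more than $m$ elements are controlled by the next lemma, and smaller ones by the grouping.

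Let $\mu(J)$ be the fraction of members of $\G$ containing $J$. Call a set $A$ {\em rare} if it has a subset $J$ with
$$\mu(J)(2kH)^{|J|}\le q^{-(1+\eps)c(A)}.$$

\begin{lemma}\label{lem:rare}
With probability at least $1-H^{-40}$, we have $|P|\le H$ and every subset of $P$ with more than $m$ elements is rare.
\end{lemma}
\proof
We have $\Pr[|P|>H]\le(e/500)^H$. Suppose that $A\subseteq P$ has more than $m$ elements and is not rare, and put $y=\lfloor c(A)\rfloor\ge\eps^2m-1$. Start with $J=\emptyset$, and add elements $i\in A$ with $\mu(J\cup\{i\})<\mu(J)/\sqrt d$ as long as possible. At the end $\mu(J)\le d^{-|J|/2}$, and $A$ is contained in
$$B(J)=\{i:\mu(J\cup\{i\})\ge\mu(J)/\sqrt d\}.$$
By (a), $|B(J)|\le k\sqrt d$. Since $(2kH)^{|J|}\le\mu(J)^{-o(1)}$ and $A$ is not rare,
\begin{equation}\label{eq:J}
\mu(J)>q^{-(1+2\eps)y},\qquad\mbox{and hence}\qquad |J|\le3y\ln q/\ln d.
\end{equation}

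Fix $y$ and a set $J$ satisfying (\ref{eq:J}). We bound the probability that $c(P\cap B(J))\ge y$, given $J\subseteq P$. By (c), the fraction of members $Y$ with $\theta c(Y\cap B(J))\ge(1-\eps)y$ is at most $q^{-(1+3\eps)y}$. Among the members containing $J$, it is therefore at most $q^{-\eps y}$. For any other $Y$, the cost of $(P\cap B(J))\setminus J$ is a sum of independent variables in $[0,1]$ with mean at most $(1-\eps)y$. It must reach $y-|J|\ge(1-\eps/2)y$. By the Chernoff bound this has probability at most $e^{-\eps^2y/12}$.

By (\ref{eq:range}), the expected number of subsets of $P$ of size at most $3y\ln q/\ln d$ is at most $2H^{3y\ln q/\ln d}=e^{o(y)}$. Summing over $J$ and $y$, we bound the probability that $A$ exists by $d^{-\Omega(1)}$. This suffices, since $H=d^{o(1)}$.
\qed

A {\em rule} assigns to every possible value of $P$ a partition of $P$ into {\em blocks} of size at most $m$. Let $\pi(A_0,\ldots,A_j)$ be the probability that the disjoint nonempty sets $A_0,\ldots,A_j$ are all blocks. Put $g=p/H^{100}$.

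\begin{lemma}\label{lem:rule}
There is a rule with the following properties, where $u(\{i\})=\theta f_i$ and $u(A)=\pi(A)$ for $|A|\ge2$.
\begin{itemize}
\item[(i)] If $\pi(A)>0$, then $g\,u(A)\ge\prod_{i\in A}g\theta f_i$.
\item[(ii)] If $j\ge1$ and $|A_0|+\cdots+|A_j|\le m$, then $\pi(A_0,\ldots,A_j)\le e\,g^j\prod_{l=0}^ju(A_l)$.
\end{itemize}
\end{lemma}
\proof
Keep $u(\{i\})=\theta f_i$ fixed, and maximize
$$\sum_{A:\,\pi(A)>0}\pi(A)\ln(g\,u(A))-\sum_{|A|\ge2}u(A)$$
over all rules and all values $u(A)\ge0$ with $|A|\ge2$. For a given rule the best choice is $u(A)=\pi(A)$. There are finitely many rules, so a maximum exists.

Splitting $A$ into singletons whenever it is a block cannot increase the objective. This is (i). For (ii), let $v=\pi(A_0,\ldots,A_j)>0$. Merge these blocks whenever they all occur, and raise the value of $u$ on their union by $v$. The objective grows by at least $v\big(\ln(gv)-\sum_l\ln(g\,u(A_l))-1\big)$. This cannot be positive, which gives (ii).
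\qed

\noindent{\bf Proof of Theorem \ref{thm:sharp}.}
Partition $P$ by the rule of Lemma \ref{lem:rule}. Let $\pi(A\mid X)$ be the probability that $A$ is a block, given $Y=X$. For each block $A$, independently choose an owner $X_A$, equal to $X$ with probability $\pi(A\mid X)/(N\pi(A))$. Let $T_0$ consist of the slots $(X_A,i)$ with $A$ a block and $i\in A$. For every slot,
$$\Pr[(X,i)\in T_0]=\frac1N\sum_{A\ni i}\pi(A\mid X)=\frac\theta N.$$

Call a block {\em regular} if $\pi(A)\ge H^{-41}u(A)$. Only singletons can fail to be regular, and such a singleton occurs with probability at most $H^{-41}\theta k\le H^{-40}$. By (i) and (b), every regular block satisfies
\begin{equation}\label{eq:cheap}
\frac{\theta^{2|A|}}{N\pi(A)}\le\alpha\,H^{102|A|}q^{c(A)}\qquad\mbox{and}\qquad\pi(A)\ge d^{-m}.
\end{equation}
The owner of a regular block thus takes any given value with probability at most $d^m/N\le H^{-42}$.

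Put $T=T_0$ if the conclusion of Lemma \ref{lem:rare} holds, all blocks are regular, and the owners differ from each other and from $Y$. Otherwise put $T=\emptyset$. The latter has probability at most $3H^{-40}$. Since $\E|P|^2\le H^2$, Cauchy--Schwarz gives (P1).

For (P2), fix a value of $T'$ and a slot $z\in T'$ with owner $X_0$. As $|T'|\le H$, it suffices to prove
\begin{equation}\label{eq:goal}
\E[{\bf 1}_{z\in T}(\Phi-1)]\le H^{-15}\theta/N.
\end{equation}
Suppose that $z\in T$. Let $S=\{X_1,\ldots,X_j\}$ be the set of the other common owners, and let $Z=(T\cap T')\setminus\{z\}$. Then $\Phi=\alpha^{-j}H^{|Z|}$. Let $A_l$ be the block owned by $X_l$, and put $x=|A_0|+\cdots+|A_j|$.

\smallskip
{\em Outcomes with $x\le m$.} Fix $S$ and $Z$. Their probability is at most
$$\sum\pi(A_0,\ldots,A_j)\prod_{l=0}^j\frac{\pi(A_l\mid X_l)}{N\pi(A_l)},$$
where the sum is over regular blocks of total size at most $m$ that contain the elements prescribed by $Z\cup\{z\}$. The sum of $\pi(A\mid X)$ over the sets $A$ containing $v\ge1$ prescribed elements is at most $\theta^v$. With no prescribed element it is at most $\theta k\le H$. For $j\ge1$, property (ii) therefore bounds the probability by
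$$\frac\theta N\,\theta^{|Z|}\,eH^{41}\Big(\frac{gH^{42}}N\Big)^j\le\frac\theta N\,\theta^{|Z|}(e\alpha H^{-17})^j.$$
The last expression is also a valid bound for $j=0$. The case $S=Z=\emptyset$ contributes nothing to (\ref{eq:goal}). The other cases contribute at most
$$\frac\theta N\Big((1+H\theta)^H(1+eH^{-17})^H-1\Big)\le6H^{-16}\frac\theta N.$$

\smallskip
{\em Outcomes with $x>m$.} Fix $S$ and $x$, and let $U=X_0\cup\cdots\cup X_j$, so that $|U|\le kH$. Given $Y\notin\{X_0,\ldots,X_j\}$, property (a) leaves at most $H^{2x}$ choices for $A_0,\ldots,A_j$. Let $A$ be their union. They are all blocks with probability at most $\theta^x$, and $\pi(A_l\mid X_l)\le\theta^{|A_l|}$. By (\ref{eq:cheap}), they occur with the given owners with probability at most $\alpha^{j+1}H^{102x}q^{c(A)}$. The set $A$ is rare and $c(A)\ge\eps^2x$, so
$$q^{c(A)}\le q^{-\eps^3x}\sum_{J\subseteq U\cap Y}\frac1{\mu(J)(2kH)^{|J|}}.$$
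The average of the last sum over $Y$ is at most $(1+1/(2kH))^{|U|}\le2$. So the given $S$ and $x$ occur with probability at most $2\alpha^{j+1}H^{104x}q^{-\eps^3x}$.

Since $j<x$ and $|Z|<x$, there are at most $H^x$ choices for $S$, and $\Phi\le\alpha^{-j}H^x$. Also $H=q^{o(1)}$ and $\alpha\le d\theta/N$. These outcomes therefore contribute at most
$$2\alpha\sum_{x>m}\big(H^{106}q^{-\eps^3}\big)^x\le\frac\alpha{d^2}\le H^{-16}\frac\theta N.$$

This proves (\ref{eq:goal}). The plan $(Y,T)$ is balanced, contradicting Lemma \ref{lem:cover}. As $\eps$ was arbitrary, the theorem follows.
\qed

\section{Non-adaptive and two-stage group testing}\label{sec:gt}

Consider the non-adaptive algorithms on $n\ge p+d$ items that use $t$ tests and leave fewer than $p$ good items uncleared whenever there are at most $d$ defectives. Let $y(n,d,p,t)$ be the least worst-case number of positive responses among them. It is the least $s$ with $n_{cf}(p,d,\cup_{\le s},t)\ge n$. A trivial two-stage algorithm \cite{dgv} follows such a stage with individual tests of the at most $d+p-1$ uncleared items. This adds at most $d$ positive responses, so the next corollary also gives the order for two-stage algorithms of this form with $t$ first-stage tests.

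\begin{corollary}
Fix $\kappa>0$ and let $n/d\to\infty$. Suppose that $d^\kappa\le p\le d/2$ and $t<n/2$, and that $\tau=tp/d^2$ satisfies $(\ln(n/d))^{1+\kappa}\le\tau\le(n/d)^{o(1)}$. Then
$$y(n,d,p,t)=\Theta\Big(\frac{d^2}p\cdot\frac{\ln(n/d)}{\ln\tau}\Big).$$
\end{corollary}
\proof
Put $\ell=\ln(n/d)$. For the lower bound, let $s=\max\{y(n,d,p,t),\lceil d^2/p\rceil\}$, so that $hq=\tau$. If $(2\tau)^C\le p$, then Theorem \ref{thm:main} gives $\ell=O(h\ln\tau)$. Otherwise $\ln d=O(\ln\tau)$, and (\ref{eq:old}) gives the same bound. Since $\ell/\ln\tau\to\infty$, we have $h\to\infty$. Hence $s=y(n,d,p,t)$, and the lower bound follows.

For the upper bound, take $s=\lceil C_1(d^2/p)\ell/\ln\tau\rceil$. Eventually $h\le\ell$, so $q=\tau/h\ge\tau^{\kappa/(1+\kappa)}$. Lemma \ref{lem:random} gives $n_{cf}\ge n$ if $C_1$ is large enough in terms of $\kappa$.
\qed

Setting $s=t$ in Theorem \ref{thm:main} gives the following bound for the classical problem. It also applies to the $(d+p,d+1,n)$-selectors of \cite{dgv}, since they are $(p,d)$-cover free.

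\begin{corollary}
Let $n/d$ exceed a sufficiently large absolute constant, and let $(\ln(n/d))^C\le p\le d$. Every $(p,d)$-cover free family of $n$ subsets of $[t]$ satisfies
$$t\ge\min\Big\{\frac n2,\ \frac{d^2}{2Cp}\cdot\frac{\ln(n/d)}{\ln\ln(n/d)}\Big\}.$$
\end{corollary}
\proof
Put $\ell=\ln(n/d)$ and $s=t$. If the bound fails, then $n>2t$, $q=1$ and $h\le\ell/(2C\ln\ell)$. In particular $(2hq)^C\le\ell^C\le p$. Theorem \ref{thm:main} gives $n\le d\,\ell^{Ch}\le d\,e^{\ell/2}<n$, a contradiction.
\qed

\end{document}
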